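\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}^{L}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Qm}{Q_{\rm max}}

\title{Return Gaps of Decision Tree Policies:\\ A Short Proof by Exchanging Leaf Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees (DTs) make a reinforcement learning policy readable, usually at some cost in return. For $n$ cooperating agents with $L$ leaves each, Chen et al.\ (2024) bound this cost by $O(\sqrt{\epsilon/(\log_2(L+1)-1)}\,n\Qm)$, where $\epsilon$ is the average cosine distance from an action-value vector to the center of its leaf. In this paper, we give a short proof of the bound with an explicit constant. After the dynamics have been used once, the argument consists of one exchange of leaf actions and one Cauchy--Schwarz estimate. Our constant depends on the sizes of the observation spaces, as does the unspecified constant in the original argument. This is unavoidable: with an absolute constant, the statement is false even for one agent. Further, we make explicit the conditions on the tree policy that the original argument uses, and show by exactly solvable examples that they cannot simply be dropped.
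\end{abstract}

\section{Introduction}

Policies trained by Deep Reinforcement Learning (DRL) are hard to inspect, and a common remedy is to replace them by small decision trees (DTs)~\cite{viper,maviper}. The return lost in the replacement is called the return gap. The main theorem of the RGMDT paper of Chen et al.~\cite[Thm.~4.4]{rgmdt} treats the leaves of each tree as clusters of action-value vectors and asserts that
\begin{equation}\label{eq:target}
J(\pi^*)-J(\T)\le O\Big(\sqrt{\epsilon/(\log_2(L+1)-1)}\;n\,\Qm\Big).
\end{equation}

Two things make its argument difficult to check. (1) The single-agent estimate rewrites the gap through a nonlinear maximization function, splits each vector into parallel and orthogonal parts, and controls the two parts separately. (2) The multi-agent estimate passes through $n$ intermediate policies. Each has its own values and visitation probabilities, although the conclusion involves a single $\epsilon$.

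In this paper, we avoid both difficulties. \textbf{The key idea} is to fix one visitation distribution and compare decision rules by a linear score. The best rule that sees only a leaf could have copied, on that whole leaf, what a better-informed rule does at one observation. Since copying does not help, the difference of the two rules has nonpositive inner product with the leaf center. Cauchy--Schwarz then bounds its inner product with any vector that points in nearly the same direction. The scores telescope over the agents.

Our \textbf{contributions} are: (1). We prove Eq.(\ref{eq:target}) for all $n\ge1$ and $L\ge2$, for arbitrary tree shapes and correlated observations, without using any lemma of~\cite{rgmdt}. (2). We cover both the greedy policy analyzed in the proof of~\cite{rgmdt} and the return-optimal DT policy. The latter, when $\epsilon$ is measured on its own trajectories, needs a coverage factor. (3). We show that the constant in Eq.(\ref{eq:target}) cannot be absolute. In particular, the logarithm is paid for by the constant, and depth gives no gain beyond its effect on $\epsilon$.

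\section{Related Work}

\textbf{Return Guarantees for Interpretable Policies.}
VIPER~\cite{viper} gives an imitation-learning guarantee for one tree, and Garrido-Merch\'an~\cite{prolog} gives related guarantees for decision lists. The cosine-distance bound first appeared, without the logarithm, in RGMComm~\cite{rgmcomm}, where the labels are messages. That paper and~\cite{rgmdt} are the closest to ours. Both use the projection argument described above, and we know of no other proof. The action-value vectors, and the plan of treating one agent at a time, come from them.

\textbf{Tools from Dynamic Programming and Linear Optimization.}
Lemma~\ref{lem:pd} and the use of a density ratio to change distributions are due to Kakade and Langford~\cite{kl}. Van Roy~\cite{vanroy} showed the benefit of weighting aggregated states by the distribution of the resulting policy. Obtaining such self-consistent policies through randomization and a fixed point follows de Farias and Van Roy~\cite{dfvr}. It is also known that the loss from optimizing the wrong linear objective is controlled by an angle; see Gancarova and Todd~\cite{gt} and Besbes et al.~\cite{bfl}. Our observation is that a leaf exchange reduces each agent's contribution to this elementary situation.

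\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We consider a \textbf{Dec-POMDP} with finite joint observation space $\Omega=\Omega_1\times\dots\times\Omega_n$, finite joint action space $A$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. As in the proofs of~\cite[App.~D]{rgmdt}, the joint observation serves as the Markov state, with transitions $P(\bo'|\bo,\ba)$ and rewards $R(\bo,\ba)$. A stationary policy $\pi$ has return and visitation distribution
\[
J(\pi)=(1-\gamma)\,\E_{\pi,\mu}\sum_{t\ge0}\gamma^tR_t,
\qquad
d^\pi(\bo)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi,\mu}(\bo_t=\bo).
\]
The average return is the limit of $J$ as $\gamma\to1$, and Appendix~\ref{app:avg} carries the result to that limit. The \textbf{oracle} $\pi^*$ is any stationary policy. Its discounted value functions satisfy
\[
Q^*(\bo,\ba)=R(\bo,\ba)+\gamma\,\E[V^*(\bo')\,|\,\bo,\ba],\qquad
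V^*(\bo)=\E_{\ba\sim\pi^*(\bo)}Q^*(\bo,\ba),
\]
and $J(\pi^*)=(1-\gamma)\E_\mu V^*$.

The tree of agent $j$ has at most $L$ leaves, where $L\ge2$, and sends $o_j$ to a \textbf{label} $l_j=g_j(o_j)$. We write $o_j\sim l$ when $g_j(o_j)=l$. A tree is grown until it has $L$ leaves or nothing remains to split. The only consequence we use is that $g_j$ is injective when $L>|\Omega_j|$. A \textbf{DT policy} $\T$ is conditioned on the clustering labels, as in~\cite[Thm.~4.4]{rgmdt}: its joint action, or the distribution of that action, is a function of $(l_1,\dots,l_n)$. Finally, let $\Omega_{-j}=\prod_{i\ne j}\Omega_i$ and $N_j=|\Omega_{-j}|$, so that $N_1=1$ when $n=1$.

\section{Theoretical Results and Methodology}\label{sec:theory}

We first remove the dynamics, then bound the cost of one tree, and finally sum over the agents.

\begin{lemma}\label{lem:pd}
(Performance Difference Lemma~\cite{kl}.) Every stationary policy $\pi$ satisfies
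\[
J(\pi^*)-J(\pi)\le \E_{\bo\sim d^\pi,\,\ba\sim\pi(\bo)}\Big[\max_{\mathbf b}Q^*(\bo,\mathbf b)-Q^*(\bo,\ba)\Big].
\]
\end{lemma}
\begin{proof}
Under $\pi$ we have $\E[V^*(\bo_t)-Q^*(\bo_t,\ba_t)]=\E[V^*(\bo_t)-\gamma V^*(\bo_{t+1})-R_t]$. Summed with weights $(1-\gamma)\gamma^t$, the right side telescopes to $J(\pi^*)-J(\pi)$. On the left, use $V^*\le\max_{\mathbf b}Q^*(\cdot,\mathbf b)$.
\end{proof}

Now fix a distribution $d$ on $\Omega$. We also write $d$ for its marginals and conditionals, and we omit local observations of probability zero. Following~\cite[App.~D.2]{rgmdt}, the \textbf{action-value vector} of $o_j$ and the \textbf{center} of a leaf $l$ of tree $j$ are
\begin{equation}\label{eq:vec}
\bar Q^*(o_j)=\big[\,d(\bo_{-j}|o_j)\,Q^*(o_j,\bo_{-j},\ba)\,\big]_{(\bo_{-j},\ba)\in\Omega_{-j}\times A},
\qquad
\bar H(l)=\sum_{o_j\sim l}\frac{d(o_j)}{d(l)}\,\bar Q^*(o_j).
\end{equation}
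Norms are Euclidean. Put $\hat u=u/\|u\|$, with $\hat 0=0$, and $D_{\cos}(u,v)=\frac12\|\hat u-\hat v\|^2$. For nonzero vectors this is the usual $1-\cos\angle(u,v)$. Let $\Qm=\max_{j,o_j}\|\bar Q^*(o_j)\|$, and define the \textbf{average cosine distance} $\epsilon$ by
\[
\epsilon(o_j)=D_{\cos}\big(\bar Q^*(o_j),\bar H(g_j(o_j))\big),\qquad
\epsilon_j=\sum_{o_j}d(o_j)\,\epsilon(o_j),\qquad
\epsilon=\frac1n\sum_{j}\epsilon_j .
\]

The \textbf{score} of a policy is $W(\pi)=\E_{\bo\sim d,\,\ba\sim\pi(\bo)}Q^*(\bo,\ba)$, where $d$ does not vary with $\pi$. For $0\le j\le n$, let $\Pi_j$ be the set of maps $\Omega\to A$ that depend only on $(l_1,\dots,l_j,o_{j+1},\dots,o_n)$, and let $W_j=\max_{\pi\in\Pi_j}W(\pi)$. Then $W_0=\E_d\max_{\ba}Q^*(\bo,\ba)$, and $\Pi_n$ is the set of deterministic DT policies. A DT policy is \textbf{greedy for $d$} if its score is $W_n$, that is, if its actions maximize the $d$-average of $Q^*$ given the labels.

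\begin{theorem}\label{thm:one}
(Cost of One Tree.) For every $d$ and every agent $j$,
\[
W_{j-1}-W_j\le 2\Qm\sqrt{N_j\,\epsilon_j}.
\]
\end{theorem}
\begin{proof}
Let $\sigma\in\Pi_{j-1}$ and $\tau\in\Pi_j$ attain $W_{j-1}$ and $W_j$. For $x\in\Omega_j$, define
\[
z_x(\bo_{-j},\ba)=\mathbf 1\{\sigma(x,\bo_{-j})=\ba\}-\mathbf 1\{\tau(x,\bo_{-j})=\ba\}.
\]
Then $\|z_x\|^2\le2N_j$ and $W_{j-1}-W_j=\sum_xd(x)\langle\bar Q^*(x),z_x\rangle$. Fix $x$, and put $l=g_j(x)$, $q=\bar Q^*(x)$ and $h=\bar H(l)$.

\textit{Step 1: Exchanging the actions on a leaf.} Change $\tau$ so that it plays $\sigma(x,\bo_{-j})$ whenever $o_j\sim l$. The new rule still lies in $\Pi_j$. Since $\tau(y,\cdot)=\tau(x,\cdot)$ for all $y\sim l$, the score changes by $\sum_{y\sim l}d(y)\langle\bar Q^*(y),z_x\rangle=d(l)\langle h,z_x\rangle$. As $\tau$ is a maximizer, $\langle \hat h,z_x\rangle\le0$.

\textit{Step 2: Applying Cauchy--Schwarz.} It follows that
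\[
\langle q,z_x\rangle\le\|q\|\,\langle\hat q-\hat h,z_x\rangle\le\Qm\sqrt{2\epsilon(x)}\,\sqrt{2N_j}.
\]
Average over $x$, using $\sum_xd(x)\sqrt{\epsilon(x)}\le\sqrt{\epsilon_j}$.
\end{proof}

\begin{theorem}\label{thm:main}
(Return Gap for $n$ Agents.) Let $\T$ be a DT policy, let $d=d^{\T}$, and put $C=2\max_j\sqrt{N_j\log_2|\Omega_j|}$.
\begin{enumerate}
\item[(a)] If $\T$ is greedy for $d$, then
\begin{equation}\label{eq:main}
J(\pi^*)-J(\T)\;\le\;2\Qm\sum_{j=1}^n\sqrt{N_j\,\epsilon_j}\;\le\;C\sqrt{\frac{\epsilon}{\log_2(L+1)-1}}\;n\,\Qm .
\end{equation}
\item[(b)] Suppose instead that $\T$ maximizes $J$, over $\Pi_n$ or over all DT policies, and that $d^\sigma\le\kappa\,d$ for all $\sigma\in\Pi_n$. Then Eq.(\ref{eq:main}) holds with both bounds multiplied by $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a), take $\sigma=\T$ and $\kappa=1$. In case (b), take $\sigma\in\Pi_n$ with score $W_n$. The integrand in Lemma~\ref{lem:pd} is nonnegative, so in both cases
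\begin{equation}\label{eq:chain}
J(\pi^*)-J(\T)\le J(\pi^*)-J(\sigma)\le\kappa\,(W_0-W_n).
\end{equation}
Summing Thm.~\ref{thm:one} over $j$ gives the first bound. If $\epsilon_j>0$, then $g_j$ is not injective, so $L\le|\Omega_j|$ and $0<\log_2(L+1)-1\le\log_2|\Omega_j|$. Together with $\sum_j\sqrt{\epsilon_j}\le n\sqrt\epsilon$, this gives the second bound.
\end{proof}

This completes the proof of Eq.(\ref{eq:target}). The remaining sections concern its scope.

\begin{remark}\label{rem:compare}
Case (a) is the situation treated in~\cite[App.~D.2]{rgmdt}. There the tree policy is credited with the maximum of each cluster center, and the centers are weighted by that same policy's visitation probabilities. That argument also uses an unspecified constant $c$ with $\sum_{\bo_{-j}}\max_{\ba}v(\bo_{-j},\ba)\le c\|v\|$. The least $c$ valid for all $v$ is $\sqrt{N_j}$, the factor in our first bound. The logarithm is inserted at the end of that argument without derivation. Here it is absorbed by $C$, and Sec.~\ref{sec:examples} shows that this cannot be avoided.
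\end{remark}

\section{Constructing Greedy Decision Tree Policies}

Case (b) applies whenever $\mu$ has full support, with $\kappa=1/((1-\gamma)\min_{\bo}\mu(\bo))$, because $d\ge(1-\gamma)\mu$. Case (a) can be met in every model if the agents may break ties with a common random seed.

\begin{lemma}\label{lem:exist}
(Existence Lemma.) For any trees $g_1,\dots,g_n$, some randomized DT policy is greedy for its own visitation distribution.
\end{lemma}
\begin{proof}
Kakutani's theorem~\cite{kakutani} states that a correspondence from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point if its graph is closed and its values are nonempty and convex. The randomized DT policies form a product of simplices. Assign to $\pi$ the set of DT policies with maximal score under $d^\pi$. The score is linear in the policy being scored, so this set is nonempty and convex, and the maximum equals $W_n$. The graph is closed because the score is jointly continuous and $d^\pi=(1-\gamma)\mu(\mathrm{Id}-\gamma P_\pi)^{-1}$ is continuous in $\pi$, where $P_\pi$ is the transition matrix of $\pi$. A fixed point is the required policy.
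\end{proof}

Thus the best randomized DT policy always obeys Eq.(\ref{eq:main}), with no coverage factor, when $\epsilon_j$ and $\Qm$ are evaluated at the policy of Lemma~\ref{lem:exist}.

\section{Evaluation on Exactly Solvable Tasks}\label{sec:examples}

The following tasks rule out the stronger readings of Eq.(\ref{eq:target}). The stated gaps hold for both the discounted and the average return.

\textbf{Guessing Task: The Constant Cannot Be Absolute.}
Let $m=2L$ and $N=m^{n-1}$. At every step, each agent receives a fresh independent uniform observation in $\{1,\dots,m\}$. Agent 1 chooses $a_1\in\{1,\dots,m\}$, every other agent has one action, and $R=-\mathbf 1\{a_1\ne o_1\}$. The oracle plays $a_1=o_1$, so $V^*=0$ and $Q^*=R$. Every policy has uniform visitation distribution, so the greedy DT policies are exactly the optimal ones, and $\kappa=1$. Whatever the trees are, each leaf of agent 1 contributes at most $1/m$ to the probability of a correct guess. Hence
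\[
J(\pi^*)-J(\T)\ge1-L/m=1/2 .
\]

Every action-value vector has $N(m-1)$ nonzero entries, all equal to $-1/N$, so $\Qm^2=(m-1)/N$. For $j>1$ the vector does not depend on $o_j$, so $\epsilon_j=0$. Any two normalized vectors of agent 1 have inner product at least $1-1/(m-1)$. A center is a positive multiple of an average of these unit vectors, and that average has norm at most 1. Therefore $\epsilon_1\le1/(m-1)$.

The first bound in Eq.(\ref{eq:main}) is thus at most 2, which is within a factor 4 of the true gap. Moreover, with $I=\log_2(L+1)-1$, we have $\sqrt{\epsilon/I}\,n\Qm\le n/\sqrt{NI}$, even if $\epsilon$ is replaced by $\max_j\epsilon_j$. Any constant for which Eq.(\ref{eq:target}) holds on this task is therefore at least
\[
\frac{\sqrt{NI}}{2n}\ge\frac{\sqrt{N\log_2m}}{4n}=\frac{C}{8n},
\]
where we used $((L+1)/2)^4\ge L^2\ge m$. For each fixed $n$, including $n=1$, this tends to infinity with $L$, and our $C$ has the optimal order on this family.

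\textbf{Detour Task: Case (b) Needs Coverage.}
Let $n=1$, $\gamma\ge1/2$ and $\Omega=A=\{0,1,\dots,2L\}$, and start at $0$. At observation $0$, action $0$ pays $-1$ and stays there. Every other action pays $0$ and moves to a uniform $x\in\{1,\dots,2L\}$. Each such $x$ is absorbing and pays $-8\cdot\mathbf 1\{a\ne x\}$. The optimal oracle has return $0$. By the count above, a DT policy that has left $0$ earns at most $-4$ per step in expectation. Leaving is thus worth at most $-4\gamma\le-2$, while staying forever is worth $-1$. Every optimal DT policy therefore stays. It visits one observation and has $\epsilon=0$, yet its gap is 1.

\textbf{Ablation of the Definitions.}
(1) The labels must be shared. Let two agents observe fresh independent uniform bits, with one leaf per value and $R=-\mathbf 1\{a_1\ne o_2\}$. Then $\epsilon=0$, but the gap is $1/2$ if agent 1 cannot use $l_2$. (2) The vectors must range over all joint actions, as they do in Eq.(\ref{eq:vec}) and in the proof in~\cite{rgmdt}. The main text of that paper instead fixes $a_j$ at the oracle's choice. In the guessing task with $n=1$ and all rewards raised by 1, every such vector is the scalar $1/(1-\gamma)$. That definition gives $\epsilon=0$, although the gap is at least $1/2$.

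\section{Conclusion and Future Works}

We derived the RGMDT return gap bound from the performance difference lemma, an exchange of leaf actions and the Cauchy--Schwarz inequality. The proof needs no orthogonal decomposition, no metric property of the cosine distance, and no returns of intermediate policies. Its substance is the estimate $2\Qm\sum_j\sqrt{N_j\epsilon_j}$, in which additional leaves help through the distances $\epsilon_j$. The result holds for any partitions, including those produced by RGMDT, once the leaf actions are chosen as in Thm.~\ref{thm:main}. We have not analyzed leaf actions learned from samples, nor whether the linear dependence on $n$ is necessary.

\appendix
\section{Theoretical Proofs for the Average Return}\label{app:avg}

In~\cite{rgmdt}, the average return is expressed as $\bar J(\pi)=\lim_{\gamma\to1}J_\gamma(\pi)$, where the subscript records the discount factor. This limit exists for every stationary policy in a finite model. The quantities $\epsilon_j$ and $\Qm$ depend on $\gamma$, while $C$ does not. Write $B_\gamma$ for either bound in Eq.(\ref{eq:main}).

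\textbf{Case (a).} If $\T$ is greedy for its own visitation distribution along a sequence $\gamma_k\to1$, then taking limits in Eq.(\ref{eq:main}) gives $\bar J(\pi^*)-\bar J(\T)\le\liminf_kB_{\gamma_k}$.

\textbf{Case (b).} Suppose that $\T$ maximizes $\bar J$, over $\Pi_n$ or over all DT policies, and has coverage factors $\kappa_\gamma$. For each $\gamma$, the second inequality of Eq.(\ref{eq:chain}) and Thm.~\ref{thm:one} give a policy $\sigma_\gamma\in\Pi_n$ with $J_\gamma(\pi^*)-J_\gamma(\sigma_\gamma)\le\kappa_\gamma B_\gamma$. Choose $\gamma_k\to1$ along which $\kappa_\gamma B_\gamma$ tends to its lower limit. Since $\Pi_n$ is finite, we may assume that $\sigma_{\gamma_k}=\sigma$ for all $k$. Then
\[
\bar J(\pi^*)-\bar J(\T)\le\bar J(\pi^*)-\bar J(\sigma)\le\liminf_{\gamma\to1}\kappa_\gamma B_\gamma .
\]

\end{document}
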